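\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\ve}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Joint tails and the correlation matrix]{When Does the Joint Tail Determine the Correlation Matrix of a Weibullian Elliptical Copula?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
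Take risks with a common heavy-tailed margin and a nonsingular elliptical copula whose radius is of Weibullian type. We ask whether the asymptotics of their joint exceedance probabilities over proportional thresholds determine the correlation matrix among all nonsingular elliptical copulas. In dimension two they say nothing about it. In dimension four or more they always determine it. In dimension three they leave at most three candidates, this bound is attained, and we describe all exceptional cases. In particular, a trivariate Gaussian copula with correlations $(0.9,0.9,0.7)$ has the same joint tail asymptotics, constants included, as an elliptical copula with a negative correlation. The proofs rest on a comparison inequality for tail indices and on a Tauberian theorem for the radius.
\end{abstract}

\maketitle

\section{Introduction}

Simultaneous large losses in insurance and finance are often modelled by joining heavy-tailed margins with an elliptical copula, whose parameters are then fitted to joint extremes. This is meaningful only to the extent that joint extremes carry information on the parameters.

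Recall that an elliptical random vector in $\R^d$, $d\ge2$, has the form $\vk Z=RA\vk U$, where $\vk U$ is uniform on the unit sphere and the radius $R>0$ is independent of $\vk U$. Throughout, $\Sigma=AA^\top=(\rho_{jk})$ is a positive definite correlation matrix, and $C_{\Sigma,R}$ is the copula of $\vk Z$. The radius is \emph{Weibullian with shape $\gamma$} if
\begin{equation}\label{R}
\pk{R>r}\sim Cr^\beta\exp(-Lr^\gamma),\qquad r\to\infty,
\end{equation}
for some $C,L,\gamma>0$ and $\beta\in\R$. The Gaussian copula has $\gamma=2$ and the Laplace copula has $\gamma=1$.

The passage from the parameters to the joint tail is well understood. Building on \citet{H07} and on the Gaussian results of \citet{DF24}, \citet{WL24} expand the probabilities of tail sets under \eqref{R}. The corresponding tail indices and the bivariate expansion appear in \citet{H10}; see \citet{HOT17} for Gaussian scale mixtures. In their analysis of the Danish fire data, \citet[Section 6]{WL24} observe that $\gamma$ can be traded against $\rho$. The same bivariate tail index is produced by a Gaussian copula with high correlation and by a Laplace copula with low correlation. How far does this trade go? Does it survive when logarithmic factors and constants must also agree, and when there are more than two risks?

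Earlier identification results use other information. The whole copula determines $\Sigma$ through Kendall's tau, and it determines the radius up to scale under the conditions of \citet{DeF22}. The estimator in \citet{H10} takes $\Sigma$ from Kendall's tau and $\gamma$ from the margins of $\vk Z$, which a copula model does not observe. \citet{KKP07} treat regularly varying radii, which give asymptotic dependence. \citet{DM01} study the identification of a normal vector from the full law of its minimum. We know of no earlier work on the inverse problem for the joint tail under \eqref{R}.

In this paper we solve that problem for $\Sigma$, with no assumption on the radius of the competing copula. The largest number of correlation matrices that can share one joint tail is infinite for $d=2$, three for $d=3$, and one for $d\ge4$. We also determine when the tail indices alone suffice, and in which direction the trade between $\gamma$ and $\Sigma$ moves the indices of three or more risks.

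Section \ref{sec:pre} contains definitions and the direct asymptotics. Section \ref{sec:main} states the main results, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The proofs are collected in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Let $\vk a_1,\ldots,\vk a_d$ be the rows of $A$. They are linearly independent unit vectors. Let $G$ be the common, continuous distribution function of the $Z_j$, and $\ol G=1-G$. The letter $S$ denotes a non-empty subset of $\{1,\ldots,d\}$, and in subscripts we write $jk$ for $\{j,k\}$. We write $f\asymp g$ if $f/g$ is eventually bounded away from $0$ and $\infty$. Quantities attached to a second copula $C_{\wt\Sigma,\wt R}$ carry a tilde.

\subsection{Tail sets and tail equivalence}
Fix a continuous distribution function $F$ on $(0,\infty)$ whose tail $\ol F$ is regularly varying with index $-\alpha<0$. Let $\vk X$ have margins $F$ and copula $C_{\Sigma,R}$. For $\vk x_S>\vk 0$, the tail set is $A_{\vk x_S}=\{\vk y\in\R_+^d:y_j>x_j,\ j\in S\}$. Put
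\[
\ol C_S(\vk u_S)=\pk{\ol G(Z_j)<u_j,\ j\in S},\qquad \delta_S(u)=\ol C_S(u,\ldots,u).
\]
Then $\pk{\vk X\in tA_{\vk x_S}}=\ol C_S(\vk u_S)$ with $u_j=\ol F(tx_j)$. As $t\to\infty$, these $u_j$ tend to $0$ and their ratios stay bounded.

\begin{definition}
The copulas $C_{\Sigma,R}$ and $C_{\wt\Sigma,\wt R}$ are \emph{tail equivalent} if
\[
\pk{\wt{\vk X}\in tA_{\vk x_S}}\sim\pk{\vk X\in tA_{\vk x_S}},\qquad t\to\infty,
\]
for all $S$ and all $\vk x_S>\vk 0$. We write $\mathcal T(\Sigma,R)$ for the set of positive definite correlation matrices $\wt\Sigma$ for which this holds with some radius $\wt R>0$, of arbitrary law.
\end{definition}

Tail equivalence implies \emph{diagonal equivalence}, by which we mean that $\wt\delta_S(u)\sim\delta_S(u)$ as $u\downarrow0$ for all $S$.

\subsection{Quadratic programming and tail orders}
Define
\[
\lambda_S=\min_{\vk x\ge\vk 1}\vk x^\top\Sigma_{SS}^{-1}\vk x=\min\{|\vk y|^2:\langle\vk a_j,\vk y\rangle\ge1,\ j\in S\}.
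\]
It is nondecreasing in $S$, and $\lambda_{jk}=2/(1+\rho_{jk})>1$. We call a triple $S$ \emph{acute} if $\lambda_S>\max_{j,k\in S}\lambda_{jk}$. By part (a) below, which is also in \citet[Lemma 4.3]{H10}, this says that the triangle with vertices $\vk a_j$, $j\in S$, is acute.

\begin{lemma}\label{L:geom}
$(a)$ If $\rho_{13}\le\min(\rho_{12},\rho_{23})$, then $\{1,2,3\}$ is not acute if and only if $\rho_{12}+\rho_{23}\ge1+\rho_{13}$. In that case $\rho_{13}<\min(\rho_{12},\rho_{23})$.

$(b)$ If no triple is acute, then $\lambda_S=\max_{j,k\in S}\lambda_{jk}$ whenever $|S|\ge2$. If moreover $d\ge4$, the off-diagonal entries of $\Sigma$ take at least three values.
\end{lemma}

The \emph{tail order} of $S$ is $\kappa_S=\lim_{u\downarrow0}\log\delta_S(u)/\log u$, when the limit exists \citep{LT96,HJ11}. The tail index of $\min_{j\in S}X_j$ is then $\alpha\kappa_S$. The first assertion of the next lemma is known \citep{H10,WL24}.

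\begin{lemma}\label{L:order}
Under \eqref{R}, $\kappa_S=\lambda_S^{\gamma/2}$ for all $S$. Conversely, let $R$ be arbitrary and $|S|\ge2$, and suppose that $\kappa_S$ exists in $(1,\infty)$. Then $R$ is unbounded, the limit
\[
\gamma=\lim_{r\to\infty}\frac{\log(-\log\pk{R>r})}{\log r}
\]
exists in $(0,\infty)$, and $\kappa_S=\lambda_S^{\gamma/2}$.
\end{lemma}

\subsection{Exact asymptotics}
Let $k_d$ be $(2\pi)^{(d-1)/2}$ divided by the surface area of the unit sphere in $\R^d$. Under \eqref{R}, set
\[
p=\frac\beta\gamma-\frac{d-1}2,\qquad D=k_d\,\gamma^{-(d-1)/2}CL^{-\beta/\gamma}.
\]
For each $\gamma$, every pair $(p,D)\in\R\times(0,\infty)$ arises from some Weibullian radius.

\begin{proposition}\label{P:exact}
Assume \eqref{R}, and let the $u_j$ tend to $0$ with bounded ratios.

$(a)$ With $\kappa=\kappa_{jk}$ and $u=\sqrt{u_ju_k}$,
\[
\ol C_{jk}(u_j,u_k)\sim\sqrt{\frac{2}{\pi\gamma(\kappa^{2/\gamma}-1)}}\;\kappa^{p-1/2}D^{1-\kappa}\Bigl(\log\frac1u\Bigr)^{-p(\kappa-1)-1/2}u^{\kappa}.
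\]

$(b)$ Let $d=3$ and $\zeta=(\rho_{12}+\rho_{23})/(1+\rho_{13})$. If $\zeta>1$, then $\ol C_{123}(u_1,u_2,u_3)\sim\ol C_{13}(u_1,u_3)$. If $\zeta=1$, then $\delta_{123}(u)\sim\delta_{13}(u)/2$.
\end{proposition}

Such expansions are due to \citet{H07,H10} and \citet{WL24}. We include a proof because our argument depends on the exact constant for a pair inside a vector of any dimension.

\section{Main results}\label{sec:main}

We begin with the answer to the question of the introduction.

\begin{theorem}\label{T:main}
Let $R$ be Weibullian.

$(a)$ If $d=2$, then $\mathcal T(\Sigma,R)$ contains every positive definite correlation matrix.

$(b)$ If $d=3$, then $\mathcal T(\Sigma,R)$ has at most three elements, and it has three for some $(\Sigma,R)$.

$(c)$ If $d\ge4$, then $\mathcal T(\Sigma,R)=\{\Sigma\}$.

In each case the set is unchanged if only diagonal equivalence is required.
\end{theorem}

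To describe the case $d=3$, call a correlation matrix \emph{obtuse isosceles} if, after relabelling,
\begin{equation}\label{obtuse}
\rho_{12}=\rho_{23},\qquad \rho_{12}^2<\frac{1+\rho_{13}}2<\rho_{12}.
\end{equation}
These relations imply positive definiteness, as the determinant is $(1-\rho_{13})(1+\rho_{13}-2\rho_{12}^2)$. For $g>0$ let $\Sigma(g)$ be the matrix with unit diagonal and off-diagonal entries $2\kappa_{jk}^{-2/g}-1$. Thus $\Sigma(\gamma)=\Sigma$.

\begin{theorem}\label{T:three}
Let $d=3$ and let $R$ be Weibullian with shape $\gamma$.

$(a)$ If $\Sigma$ is not obtuse isosceles, then $\mathcal T(\Sigma,R)=\{\Sigma\}$.

$(b)$ If $\Sigma$ satisfies \eqref{obtuse}, then $\mathcal T(\Sigma,R)$ consists of the matrices $\Sigma(g)$ which satisfy \eqref{obtuse} and for which $\Lambda(g)=\Lambda(\gamma)$, where
\[
\Lambda(g)=\frac{\log\bigl(g(\kappa_{12}^{2/g}-1)\bigr)}{\kappa_{12}-1}-\frac{\log\bigl(g(\kappa_{13}^{2/g}-1)\bigr)}{\kappa_{13}-1}.
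\]
Any radius realizing $\Sigma(g)$ is Weibullian with shape $g$.

$(c)$ Every such $g\ne\gamma$ satisfies $1/\gamma+1/g>3$. For each $\gamma>1/3$ with $\gamma\ne2/3$, there are matrices $\Sigma$ for which such a $g$ exists and $1/\gamma+1/g$ is arbitrarily close to $3$.
\end{theorem}

In particular, for $d\ge3$, two tail equivalent Weibullian copulas with shapes at least $2/3$ have the same correlation matrix. The next theorem shows what can be seen from the tail indices alone.

\begin{theorem}\label{T:index}
Let $R$ be Weibullian with shape $\gamma$.

$(a)$ Let $\wt R$ be Weibullian with shape $\wt\gamma<\gamma$, and suppose that $\wt\kappa_{jk}=\kappa_{jk}$ for all pairs. Then $\wt\kappa_S\ge\kappa_S$ whenever $|S|\ge2$, with equality if and only if $\wt\kappa_S=\max_{j,k\in S}\kappa_{jk}$.

$(b)$ The family $(\kappa_S)$ determines $(\Sigma,\gamma)$ among Weibullian elliptical copulas if and only if some triple is acute.
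\end{theorem}

\begin{remark}
The indices on the subcones in \citet[Theorem 3.2]{WL24} are $\alpha_i=\alpha\min_{|S|=i}\kappa_S$. By part $(a)$, replacing a Gaussian copula by a Laplace copula with the same pairwise indices can only raise $\alpha_3,\ldots,\alpha_d$.
\end{remark}

When no triple is acute we must compare constants, and this requires regularity of the competing radius. The following converse of Proposition \ref{P:exact}(a) supplies it.

\begin{theorem}\label{T:taub}
Let $R>0$ have an arbitrary law. Suppose that two pairs $S_1,S_2$ satisfy
\[
\delta_{S_i}(u)\sim K_i\Bigl(\log\frac1u\Bigr)^{-p(\kappa_i-1)-1/2}u^{\kappa_i},\qquad u\downarrow0,\quad i=1,2,
\]
for some $1<\kappa_1<\kappa_2$, $K_1,K_2>0$ and $p\in\R$. Then $R$ is Weibullian.
\end{theorem}

\begin{corollary}\label{C:pairs}
Let $R$ be Weibullian and $\wt R$ arbitrary. Suppose that $\wt\delta_{jk}\sim\delta_{jk}$ for all pairs.

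$(a)$ If the off-diagonal entries of $\Sigma$ take at least three values, then $\wt\Sigma=\Sigma$.

$(b)$ If they take at least two values and $\wt\Sigma=\Sigma$, then $\mathbb P\{\wt R>cr\}\sim\pk{R>r}$ for some $c>0$.
\end{corollary}

\section{Examples}\label{sec:ex}

\begin{example}[Gaussian copula]
Let $d=3$, $\gamma=2$, $\rho_{12}=\rho_{23}=0.9$ and $\rho_{13}=0.7$. Then $\kappa_{12}=20/19$, $\kappa_{13}=20/17$, and
\[
\Lambda(2/5)-\Lambda(2)\approx0.0084,\qquad\Lambda(1/3)-\Lambda(2)\approx-0.0096 .
\]
So $\Lambda(g)=\Lambda(2)$ for some $g\in(1/3,2/5)$. On this interval the entries of $\Sigma(g)$ satisfy $0.47<\wt\rho_{12}<0.55$ and $0.37<(1+\wt\rho_{13})/2<0.45$. Hence \eqref{obtuse} holds and $\wt\rho_{13}<0$. Numerically,
\[
g\approx0.362,\qquad\wt\rho_{12}=\wt\rho_{23}\approx0.507,\qquad\wt\rho_{13}\approx-0.185 .
\]
By Theorem \ref{T:three}, some elliptical copula with these correlations is tail equivalent to the Gaussian one. Kendall's tau of $(X_1,X_3)$ is about $0.49$ for one copula and $-0.12$ for the other.
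\end{example}

\begin{example}[Equal indices in every dimension]
Let $\rho_{jk}=\exp(-\ve(j-k)^2)$, which is positive definite. For fixed $d$ we have $1-\rho_{jk}\sim\ve(j-k)^2$ as $\ve\downarrow0$, so no triple is acute when $\ve$ is small. The tail indices then fail to determine $\Sigma$, by Theorem \ref{T:index}. For $d\ge4$ the exact asymptotics determine it, by Theorem \ref{T:main}.
\end{example}

\begin{example}[Laplace copula]
For the Danish fire losses, \citet{WL24} use the marginal index $1.8$ and the pair index $2.2$. Suppose three risks had these values for all margins and pairs. The Gaussian copula then has $\rho_{jk}=7/11$ and the Laplace copula has $\rho_{jk}=41/121$. Since $\lambda_{123}=3/(1+2\rho_{12})$, the minimum of the three risks has index $2.376$ in the first model and about $2.407$ in the second.
\end{example}

\section{Conclusion}\label{sec:con}

For a Weibullian elliptical copula, the trade between shape and correlation is invisible in the joint tail of two risks. With three risks it is invisible only in the cases of Theorem \ref{T:three}, and with four it is always visible. These statements concern proportional thresholds, as in hidden regular variation; thresholds growing like different powers of $t$ are not considered. We have not decided whether the tail of the radius is determined up to scale when $\Sigma$ is an equicorrelation matrix and $d\ge3$, nor how far Theorem \ref{T:main} extends when neither radius is Weibullian.

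\section{Proofs}\label{sec:proof}

From now on $t$ denotes a logarithmic threshold. Put $\xi=\log R$ and
\[
\ell_S=\tfrac12\log\lambda_S,\qquad\Theta_S=\lambda_S^{1/2}\min_{j\in S}\langle\vk a_j,\vk U\rangle .
\]
By the definition of $\lambda_S$, the essential supremum of $\Theta_S$ is $1$. We shall study
\begin{equation}\label{M}
M_S(t):=\delta_S(\ol G(\e^t))=\pk{Z_j>\e^t,\ j\in S}=\pk{R\Theta_S>\e^{t+\ell_S}}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{L:geom}]
The unique minimizer for $\lambda_{jk}$ is $\vk y_{jk}=(\vk a_j+\vk a_k)/(1+\rho_{jk})$. Hence, for $j,k\in S$, we have $\lambda_S=\lambda_{jk}$ if and only if $\langle\vk a_i,\vk y_{jk}\rangle\ge1$ for all $i\in S$. This gives the criterion in (a), and the strict inequality follows from $\rho_{12},\rho_{23}<1$. Applied to the least correlated pair in $S$, it gives the first claim in (b).

Now let $d\ge4$, and suppose that the off-diagonal entries take at most two values. By (a) there are exactly two, $\rho_-<\rho_+$, they satisfy $2\rho_+\ge1+\rho_-$, and each triple contains exactly one pair with correlation $\rho_-$. Four indices form four triples, and each pair lies in two of them. So among $1,2,3,4$ exactly two pairs have correlation $\rho_-$, and they are disjoint, say $\{1,3\}$ and $\{2,4\}$. Then
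\[
|\vk a_1-\vk a_2+\vk a_3-\vk a_4|^2=4+4\rho_--8\rho_+\le0,
\]
which contradicts linear independence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:order}]
Let $h(t)=-\log\pk{\xi>t}$. By \eqref{M}, for each $\ve>0$ there is $c_\ve<\infty$ with
\begin{equation}\label{sand}
h(t+\ell_S)\le-\log M_S(t)\le h(t+\ell_S+\ve)+c_\ve .
\end{equation}
This includes singletons, for which $\ell_S=0$ and $M_S(t)=\ol G(\e^t)$. Under \eqref{R} we have $h(t)\sim L\e^{\gamma t}$, so $\kappa_S=\e^{\gamma\ell_S}$.

For the converse, if $\xi$ had a finite upper endpoint $t_*$, then $M_S(t)=0<\ol G(\e^t)$ for $t_*-\ell_S\le t<t_*$, and $\kappa_S$ would not be finite. So $h$ is finite and tends to infinity. Combining \eqref{sand} with $\log M_S(t)\sim\kappa_S\log\ol G(\e^t)$ gives, for small $\ve>0$ and large $t$,
\[
h(t+\ell_S)\le(\kappa_S+\ve)h(t+\ve),\qquad h(t+\ell_S+\ve)\ge(\kappa_S-\ve)h(t).
\]
By iteration and monotonicity, all limit points of $t^{-1}\log h(t)$ lie between $\log(\kappa_S-\ve)/(\ell_S+\ve)$ and $\log(\kappa_S+\ve)/(\ell_S-\ve)$. Let $\ve\downarrow0$.
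\end{proof}

Next we express marginal and pair probabilities through the functions
\[
W_b(t)=\frac{\EE(\xi-t)_+^b}{\Gamma(b+1)},\qquad V_b(t)=\EE\bigl[\min\{(\xi-t)_+,1\}^b\bigr],\qquad b>0.
\]
We set $W_0(t)=\pk{\xi>t}$ and $m=d/2\ge1$. The radius is \emph{rapidly varying} if it is unbounded and $W_0(t+\eta)=o(W_0(t))$ for every $\eta>0$.

\begin{lemma}\label{L:ang}
For every unbounded radius, $\ol G(\e^t)\asymp V_{m-1/2}(t)$ and $M_{jk}(t)\asymp V_m(t+\ell_{jk})$. If $R$ is rapidly varying, then
\[
\ol G(\e^t)\sim k_dW_{m-1/2}(t),\qquad M_{jk}(t)\sim k_d\sqrt{\frac2{\pi(\lambda_{jk}-1)}}\;W_m(t+\ell_{jk}).
\]
\end{lemma}

\begin{proof}
Let $q_S(\ve)=\pk{\Theta_S>\e^{-\ve}}$, so that $M_S(t)=\EE\,q_S(\xi-t-\ell_S)$. The function $q_S$ is nondecreasing, bounded, and positive exactly on $(0,\infty)$. For a singleton it is the measure of a cap of angular radius $\sim\sqrt{2\ve}$, so
\[
q_{\{j\}}(\ve)\sim k_d\,\ve^{m-1/2}/\Gamma(m+1/2),\qquad\ve\downarrow0 .
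\]
For a pair choose coordinates in which
\begin{equation}\label{coord}
\vk a_j,\vk a_k=(\cos\theta,\pm\sin\theta,0,\ldots,0),\qquad\tan\theta=\sqrt{\lambda_{jk}-1}.
\end{equation}
Then $\Theta_{jk}=U_1-|U_2|\tan\theta$. Substitute $U_2=\ve x_2$ and $U_i=\sqrt\ve\,x_i$ for $i\ge3$. The events $\{\Theta_{jk}>\e^{-\ve}\}$ become uniformly bounded regions converging to $\{|x_2|\tan\theta+\frac12\sum_{i\ge3}x_i^2<1\}$, whose volume is $2\cot\theta\,(2\pi)^{m-1}/\Gamma(m+1)$. Therefore
\[
q_{jk}(\ve)\sim k_d\sqrt{2/\pi}\,\cot\theta\;\ve^m/\Gamma(m+1).
\]
The two relations $\asymp$ follow. If $R$ is rapidly varying, then $W_0(t+1)\le W_0(t)/2$ for large $t$. So for each $\eta>0$,
\[
\EE\bigl[1+(\xi-t)^b;\ \xi>t+\eta\bigr]=O(W_0(t+\eta))=o(W_0(t+\eta/2))=o(W_b(t)).
\]
Thus only the behaviour of $q_S$ near $0$ contributes, which proves the equivalences.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:exact}]
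Let $Q(t)=L\e^{\gamma t}$. Substitute $x=s/(\gamma Q(t))$ in the identity $\Gamma(b)W_b(t)=\int_0^\infty x^{b-1}W_0(t+x)\,dx$. Dominated convergence gives $W_b\sim(\gamma Q)^{-b}W_0$. By Lemma \ref{L:ang},
\begin{equation}\label{weib}
\ol G(\e^t)\sim DQ(t)^p\e^{-Q(t)},\qquad k_dW_m(t)\sim\gamma^{-1/2}DQ(t)^{p-1/2}\e^{-Q(t)}.
\end{equation}
Write $u_i=\ol G(z_i)$ and $Q_i=Lz_i^\gamma$.

(a) Put $y=\log(1/u)$. By \eqref{weib}, $Q_j\sim Q_k\sim y$ and $Q_j-Q_k=O(1)$, so $z_j/z_k=1+O(1/y)$. In the coordinates \eqref{coord}, the event $\{Z_j>z_j,Z_k>z_k\}$ says that $R(U_1,U_2)$ lies in a wedge. The distance $r_0$ of its apex from the origin satisfies
\[
r_0^2=\frac{(z_j+z_k)^2}{4\cos^2\theta}+\frac{(z_j-z_k)^2}{4\sin^2\theta}=\lambda_{jk}z_jz_k\bigl(1+O(y^{-2})\bigr).
\]
Hence $Lr_0^\gamma=\kappa(Q_j+Q_k)/2+o(1)$. A rotation through an angle $o(1)$ moves the apex to $(r_0,0)$. For any small $\eta>0$, the rotated wedge eventually lies between the two symmetric wedges with this apex and parameters $\theta\pm\eta$. By Lemma \ref{L:ang}, its probability is therefore asymptotic to $k_d\sqrt{2/\pi}\cot\theta\,W_m(\log r_0)$. Insert \eqref{weib} and $\e^{-(Q_j+Q_k)/2}\sim u/(Dy^p)$ to obtain (a).

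(b) Use \eqref{coord} for the pair $\{1,3\}$. Then $\vk a_2=\cos\theta\,(\zeta,c_2,c_3)$ with $c_3\ne0$, and $z_1\sim z_2\sim z_3$. Let $\zeta>1$ and $\vk Y=R\vk U\cos\theta/z_1$. On $\{Z_1>z_1,Z_3>z_3\}$ we have $Y_1>1-o(1)$. If also $|\vk Y|\le1+\eta$ with $\eta>0$ small, then $\vk Y$ is close to $(1,0,0)$. So $Z_2/z_1$ is close to $\zeta$, and $Z_2>z_2$. The event $\{|\vk Y|>1+\eta\}$ has probability $\exp(-(1+\eta)^\gamma\kappa_{13}Q_1(1+o(1)))$, which is negligible by (a).

If $\zeta=1$, then $\lambda_{123}=\lambda_{13}$, and $q_{123}$ differs from $q_{13}$ by the constraint $U_1+c_2U_2+c_3U_3>\e^{-\ve}$. Under the scaling in the proof of Lemma \ref{L:ang}, this constraint becomes $c_3x_3>0$. So $q_{123}\sim q_{13}/2$, and the last step of that proof gives $M_{123}\sim M_{13}/2$.
\end{proof}

The comparison of tail indices comes from the following inequality.

\begin{lemma}\label{L:comp}
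Let $c>1$, and suppose that $\wt\lambda_{jk}=\lambda_{jk}^c$ for all pairs. Then $\wt\lambda_S\ge\lambda_S^c$ whenever $|S|\ge2$. Equality holds if and only if $\wt\lambda_S=\max_{j,k\in S}\wt\lambda_{jk}$, and then also $\lambda_S=\max_{j,k\in S}\lambda_{jk}$.
\end{lemma}

\begin{proof}
By the minimax theorem, $1/\lambda_S=\min_{\vk w}|\sum_{j\in S}w_j\vk a_j|^2$, where $\vk w$ runs over probability vectors on $S$. Put $r_S=1-1/\lambda_S$. Then $r_{jk}=(1-\rho_{jk})/2$ and
\[
r_S=\max_{\vk w}\,2\sum_{j\ne k}w_jw_kr_{jk}.
\]
The function $\psi(x)=1-(1-x)^c$ is strictly concave on $[0,1]$ and vanishes at $0$. As $0<r_{jk}\le r_S$, we get $\wt r_{jk}=\psi(r_{jk})\ge r_{jk}\psi(r_S)/r_S$, strictly if $r_{jk}<r_S$. Testing $\wt r_S$ with a vector $\vk w$ that is optimal for $r_S$ gives $\wt r_S\ge\psi(r_S)$, that is, $\wt\lambda_S\ge\lambda_S^c$. Equality forces $\lambda_S=\max\lambda_{jk}$, and hence $\wt\lambda_S=\max\wt\lambda_{jk}$. Conversely, the last relation gives $\wt\lambda_S=\max\lambda_{jk}^c\le\lambda_S^c$.
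\end{proof}

\begin{proof}[Proof of Theorem \ref{T:index}]
Part (a) is Lemma \ref{L:comp} with $c=\gamma/\wt\gamma$. For (b), suppose that two models have the same tail orders. If their shapes agree, so do their matrices. If their shapes differ, equality holds in Lemma \ref{L:comp} for every $S$, so no triple is acute in either model.

Conversely, suppose that $\Sigma$ has no acute triple. For $g$ slightly larger than $\gamma$, the matrix $\Sigma(g)$ is positive definite. Apply Lemma \ref{L:comp} to the pair $(\Sigma(g),\Sigma)$ with $c=g/\gamma$. Equality holds by Lemma \ref{L:geom}(b). So $(\Sigma(g),g)$ and $(\Sigma,\gamma)$ give the same tail orders.
\end{proof}

For Theorem \ref{T:taub} we need to differentiate asymptotic relations along sequences. The next lemma is a local form of the monotone density argument \citep[Section 1.7]{BGT}. See \citet{HP10} for related results on beta scaling.

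\begin{lemma}\label{L:dens}
Suppose that $0<W_m<\infty$. Let $t_n\in\R$, $\ve_n>0$ and $q>0$ satisfy $W_m(t_n+s\ve_n)/W_m(t_n)\to\e^{-qs}$ for all $s\in\R$. Then $W_b(t_n)\sim(q/\ve_n)^{m-b}W_m(t_n)$ for $0\le b\le m$.
\end{lemma}

\begin{proof}
Let $\mu_n$ be the law of $(\xi-t_n)/\ve_n$ multiplied by $\ve_n^m/W_m(t_n)$. Write $I_b\mu(s)=\int_{x>s}(x-s)^b\mu(dx)/\Gamma(b+1)$. The hypothesis says that $I_m\mu_n(s)\to\e^{-qs}$. For $s\in\R$ and $r>0$,
\[
\mu_n((s+1,\infty))\le\Gamma(m+1)I_m\mu_n(s),\qquad\int_{x>2r}x^m\mu_n(dx)\le2^m\Gamma(m+1)I_m\mu_n(r).
\]
The first bound makes $(\mu_n)$ vaguely relatively compact. The second shows that every limit point $\mu$ satisfies $I_m\mu(s)=\e^{-qs}$. For an integer $k>m$, fractional integration of order $k-m$ gives $I_k\mu(s)=q^{m-k}\e^{-qs}$. Differentiating $k+1$ times gives $\mu(dx)=q^{m+1}\e^{-qx}dx$. So $\mu_n$ converges to this measure, and by the second bound $I_b\mu_n(0)\to q^{m-b}$. This is the claim.
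\end{proof}

\begin{proof}[Proof of Theorem \ref{T:taub}]
Write $\ell_i$ and $M_i$ for $\ell_{S_i}$ and $M_{S_i}$. By Lemma \ref{L:order}, $\kappa_i=\e^{\gamma\ell_i}$ for some $\gamma>0$, and all $W_b$ are positive and finite. Put $\Delta=\ell_2-\ell_1>0$ and $\omega=\kappa_2/\kappa_1=\e^{\gamma\Delta}$. Let $y(t)=-\log\ol G(\e^t)$ and $Y=y+p\log y$. The function $Y$ is continuous, eventually nondecreasing, and tends to infinity. By hypothesis,
\begin{equation}\label{hyp}
\ol G(\e^t)=y(t)^p\e^{-Y(t)},\qquad M_i(t)\sim K_i\,y(t)^{p-1/2}\e^{-\kappa_iY(t)}.
\end{equation}

\emph{Step 1: linearization.} By Lemma \ref{L:ang}, $M_1(t+\Delta)\asymp V_m(t+\ell_2)\asymp M_2(t)$. With \eqref{hyp} this gives first $y(t+\Delta)\sim\omega y(t)$, and then
\[
E(t):=Y(t+\Delta)-\omega Y(t)=O(1).
\]
As in Koenigs' classical solution of Schr\"oder's equation, define
\begin{equation}\label{koenigs}
Q(t)=\lim_{n\to\infty}\omega^{-n}Y(t+n\Delta)=Y(t)+\sum_{n\ge0}\omega^{-n-1}E(t+n\Delta).
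\end{equation}
The convergence is locally uniform. So $Q$ is continuous, nondecreasing and positive, with $Q(t+\Delta)=\omega Q(t)$ and $Q-Y=O(1)$ as $t\to\infty$. Hence
\begin{equation}\label{rough}
V_{m-1/2}(t)\asymp Q(t)^p\e^{-Q(t)},\qquad V_m(t+\ell_1)\asymp Q(t)^{p-1/2}\e^{-\kappa_1Q(t)}.
\end{equation}

\emph{Step 2: regularity.} For $0<\ve\le1$ we have
\begin{gather}
\sqrt\ve\,V_{m-1/2}(t+\ve)\le V_m(t)\le V_{m-1/2}(t),\label{ineq1}\\
V_m(t)-V_m(t+\ve)\le m\sqrt\ve\,V_{m-1/2}(t).\label{ineq2}
\end{gather}
These hold pointwise under the expectation. For \eqref{ineq2}, use $x^m-(x-\ve)_+^m\le mx^{m-1}\min(x,\ve)\le m\sqrt\ve\,x^{m-1/2}$ for $x\ge0$.

Evaluate \eqref{ineq1} at $t+\ell_1+n\Delta$, take logarithms, divide by $\omega^n$ and let $n\to\infty$. By \eqref{rough}, $Q(t+\ell_1)\le\kappa_1Q(t)\le Q(t+\ell_1+\ve)$. Continuity gives $Q(t+\ell_1)=\kappa_1Q(t)$. Consequently
\[
V_m\asymp Q^{p-1/2}\e^{-Q},\qquad V_{m-1/2}\asymp\sqrt Q\,V_m .
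\]
By \eqref{ineq1} and \eqref{ineq2}, there is now a constant $c>0$ such that, for all large $t$,
\begin{align}
V_m(t-\ve)&\ge c\sqrt{\ve Q(t)}\,V_m(t),&&0<\ve\le1,\label{low}\\
V_m(t+\ve)&\ge V_m(t)/2,&&0<\ve\le c/Q(t).\label{up}
\end{align}
From \eqref{low},
\[
W_0(t+\ve)\le\ve^{-m}V_m(t)=o(V_m(t-\ve))=o(W_0(t-\ve)),
\]
so $R$ is rapidly varying. From \eqref{up}, for large $t<t'$,
\[
\log V_m(t)-\log V_m(t')\le\bigl(1+(t'-t)Q(t')/c\bigr)\log2 .
\]
Shift $t$ and $t'$ by $n\Delta$, divide by $\omega^n$ and let $n\to\infty$. We get $Q(t')-Q(t)\le c^{-1}(t'-t)Q(t')\log2$ for all $t<t'$. So $Q$ is locally Lipschitz.

\emph{Step 3: exact asymptotics.} Since $R$ is rapidly varying, Lemma \ref{L:ang} shows that $M_1(t+\Delta)/M_2(t)$ has a positive finite limit. By \eqref{hyp}, $E(t)$ converges, and by \eqref{koenigs} so does $Q(t)-Y(t)$. Thus there are $B_0,B_1>0$ with
\begin{equation}\label{fine}
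W_{m-1/2}\sim B_0Q^p\e^{-Q},\qquad W_m\sim B_1Q^{p-1/2}\e^{-Q}.
\end{equation}

\emph{Step 4: $Q$ is exponential.} Let $Q$ be differentiable at $t_0$, and put $q=Q'(t_0)/Q(t_0)$, $t_n=t_0+n\Delta$ and $\ve_n=1/Q(t_n)$. For each $s\in\R$,
\[
Q(t_n+s\ve_n)-Q(t_n)=\omega^n\bigl(Q(t_0+s\ve_n)-Q(t_0)\bigr)\to qs .
\]
So $W_m(t_n+s\ve_n)/W_m(t_n)\to\e^{-qs}$. By \eqref{low} and $V_m\asymp W_m$, this limit is unbounded as $s\to-\infty$, and hence $q>0$. Lemma \ref{L:dens} gives $W_{m-1/2}(t_n)\sim\sqrt{qQ(t_n)}\,W_m(t_n)$. Comparison with \eqref{fine} shows that $q=(B_0/B_1)^2$, whatever $t_0$ is.

The locally Lipschitz function $\log Q$ thus has an almost everywhere constant derivative. Since $Q(t+\Delta)=\e^{\gamma\Delta}Q(t)$, we obtain $Q(t)=L\e^{\gamma t}$ with $L>0$. Lemma \ref{L:dens} now applies along every sequence $t_n\to\infty$. With $b=0$ it yields $W_0\sim B_1\gamma^mQ^{p+m-1/2}\e^{-Q}$, which is \eqref{R}.
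\end{proof}

It remains to compare constants. Let $R$ and $\wt R$ be Weibullian with shapes $\gamma$ and $g$, and put
\[
\phi(x)=\log\frac{\e^x-1}x,\qquad\phi(0)=0 .
\]
With $\tau=\log\kappa$ we have $\log(g(\kappa^{2/g}-1))=\log(2\tau)+\phi(2\tau/g)$. So, by Proposition \ref{P:exact}(a), $\wt\delta_{jk}\sim\delta_{jk}$ holds if and only if
\begin{equation}\label{match}
\wt\kappa_{jk}=\kappa_{jk}=:\e^{\tau},\qquad\wt p=p,\qquad\frac{\phi(2\tau/g)-\phi(2\tau/\gamma)}{\e^\tau-1}=2\log\frac D{\wt D}.
\end{equation}
In that case the probabilities of all tail sets with $S=\{j,k\}$ are asymptotically equal. The next lemma counts solutions of the last equation.

\begin{lemma}\label{L:zeros}
$(a)$ For $0<s<s'$, the function $\tau\mapsto(\phi(s'\tau)-\phi(s\tau))/(\e^\tau-1)$ takes no value more than twice on $(0,\infty)$. It is injective if $s+s'\le6$.

$(b)$ For $0<\tau_1<\tau_2$, let
\[
\Psi(s)=\frac{\phi(s\tau_1)}{\e^{\tau_1}-1}-\frac{\phi(s\tau_2)}{\e^{\tau_2}-1}.
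\]
Then $\Psi'(0)>0$, and $\Psi'$ has at most two zeros in $(0,\infty)$, counted with multiplicity.
\end{lemma}

\begin{proof}
Let $\chi(x)=1+x\phi'(x)=x/(1-\e^{-x})$, so that $\chi'(0)=1/2$ and $\chi''(0)=1/6$. Let $j_n\in(n\pi,(n+\frac12)\pi)$, $n\ge1$, be the positive roots of $\tan j=j$. The product formulas for $\sinh$ and for the Bessel function of order $3/2$ \citep[Section 15.41]{Watson} give
\[
\chi''(2y)=\frac{y\cosh y-\sinh y}{2\sinh^3y}=\frac16\prod_{n\ge1}\frac{1+y^2/j_n^2}{(1+y^2/(n\pi)^2)^3}>0 .
\]
Hence, with $w=x^2/4$,
\[
\mathcal E(x):=\frac{x\chi'''(x)}{\chi''(x)}=2\sum_{n\ge1}\Bigl(\frac w{w+j_n^2}-\frac{3w}{w+n^2\pi^2}\Bigr).
\]
The $n$th term has $w$-derivative $j_n^2/(w+j_n^2)^2-3n^2\pi^2/(w+n^2\pi^2)^2$. This is negative because $n^2\pi^2<j_n^2<3n^2\pi^2$. So $\mathcal E'<0$ and $\chi'''<0$ on $(0,\infty)$. Also $\chi'>0$ and $\phi'>0$ there.

(a) The function is positive. For $k>0$ let $N(\tau)=\phi(s'\tau)-\phi(s\tau)-k(\e^\tau-1)$. Then $N(0)=0$ and
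\[
N'(\tau)=B(\tau)-k\e^\tau,\qquad B(\tau)=\int_s^{s'}\chi'(\sigma\tau)\,d\sigma .
\]
The function $B$ is increasing and strictly concave. So $N'$ is strictly concave and has at most two zeros. By Rolle's theorem, $N$ has at most two positive zeros. If $s+s'\le6$, then for $\tau>0$,
\[
B'(\tau)<B'(0)=\frac{s'^2-s^2}{12}\le\frac{s'-s}2=B(0)<B(\tau).
\]
So $\e^{-\tau}N'(\tau)$ is strictly decreasing, and $N$ has at most one positive zero.

(b) We have $\Psi'(0)>0$ because $\tau/(\e^\tau-1)$ decreases. The function $T(s)=s\Psi'(s)$ vanishes at $0$, and $T''(s)=c_1\chi''(s\tau_1)-c_2\chi''(s\tau_2)$ with constants $c_1,c_2>0$. The logarithmic derivative of $\chi''(s\tau_2)/\chi''(s\tau_1)$ is $(\mathcal E(s\tau_2)-\mathcal E(s\tau_1))/s<0$. So $T''$ has at most one positive zero, counted with multiplicity. By Rolle's theorem, $T$ has at most two.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:pairs}]
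In both parts the $\kappa_{jk}$ take at least two values. By Proposition \ref{P:exact}(a) and Theorem \ref{T:taub}, $\wt R$ is Weibullian, say with shape $g$. So \eqref{match} holds for all pairs. In (a), Lemma \ref{L:zeros}(a) forces $g=\gamma$, and hence $\wt\Sigma=\Sigma$. In (b), the relation $\wt\kappa_{jk}=\kappa_{jk}$ gives $g=\gamma$, and then $\wt p=p$ and $\wt D=D$. This is the claim with $c=(L/\wt L)^{1/\gamma}$.
\end{proof}

We can now prove the two classification theorems.

\begin{proof}[Proof of Theorems \ref{T:main} and \ref{T:three}]
\emph{Dimension two.} Given $\wt\rho_{12}\in(-1,1)$, choose $g>0$ with $\wt\lambda_{12}^{g/2}=\kappa_{12}$. Take a Weibullian radius with shape $g$ and with $\wt p,\wt D$ prescribed by \eqref{match}. The two copulas are tail equivalent, which proves Theorem \ref{T:main}(a).

\emph{Necessary conditions for $d\ge3$.} Assume diagonal equivalence, with $\wt\Sigma\ne\Sigma$ and $\wt R$ arbitrary. By Lemma \ref{L:order}, there is a single $g>0$ such that $\wt\lambda_S^{g/2}=\kappa_S=\lambda_S^{\gamma/2}$ for all $S$. Thus $\wt\Sigma=\Sigma(g)$ and $g\ne\gamma$. By the equality case of Lemma \ref{L:comp}, neither matrix has an acute triple. By Corollary \ref{C:pairs}(a), the off-diagonal entries of $\Sigma$ take at most two values. Lemma \ref{L:geom}(b) now forces $d=3$, which proves Theorem \ref{T:main}(c).

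For $d=3$, Lemma \ref{L:geom}(a) lets us relabel so that $\rho_{12}=\rho_{23}>\rho_{13}$, and it gives $\zeta,\wt\zeta\ge1$. In the notation of the proof of Lemma \ref{L:comp}, $\zeta=1$ means $r_{13}=2r_{12}$. Since $\psi(2x)<2\psi(x)$ for $0<x\le1/2$, we cannot have $\zeta=\wt\zeta=1$. If exactly one of them were $1$, Proposition \ref{P:exact}(b) would apply to both copulas, because $\wt R$ is Weibullian by Theorem \ref{T:taub}. The ratio $\delta_{123}/\delta_{13}$ would then tend to $1/2$ for one copula and to $1$ for the other, which is impossible. So $\zeta,\wt\zeta>1$, and both matrices satisfy \eqref{obtuse}.

The shape of $\wt R$ is $g$. Subtracting the last equations in \eqref{match} for the pairs $\{1,2\}$ and $\{1,3\}$ gives $\Lambda(g)=\Lambda(\gamma)$. Lemma \ref{L:zeros}(a) gives $2/\gamma+2/g>6$.

\emph{Sufficiency for $d=3$.} Suppose that $\Sigma$ and $\Sigma(g)$ satisfy \eqref{obtuse} and that $\Lambda(g)=\Lambda(\gamma)$. Then one choice of $(\wt p,\wt D)$ satisfies \eqref{match} for all three pairs. By Proposition \ref{P:exact}(b), the probabilities with $S=\{1,2,3\}$ are asymptotically equal as well. This proves Theorem \ref{T:three}(a), (b) and the inequality in (c). Necessity used only diagonal equivalence, so the last sentence of Theorem \ref{T:main} also follows.

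\emph{At most three matrices.} Put $\tau_1=\log\kappa_{12}$ and $\tau_2=\log\kappa_{13}$. Then $\Lambda(g)-\Psi(2/g)$ does not depend on $g$. By Lemma \ref{L:zeros}(b), $\Psi$ takes no value more than three times on $(0,\infty)$.

\emph{Sharpness in Theorem \ref{T:three}(c).} The matrix $\Sigma(2/s)$ satisfies \eqref{obtuse} if and only if $(s\tau_1,s\tau_2)$ lies in the open set
\[
\mathcal O=\{(x_1,x_2):(2\e^{-x_1}-1)^2<\e^{-x_2}<2\e^{-x_1}-1\}.
\]
This set contains $(x,3x)$ for all small $x>0$. Take $\tau_1=\ve$ and $\tau_2=3\ve$. From $\phi(x)=x/2+x^2/24+O(x^4)$ we get $\Psi(s)/\ve\to s(6-s)/12$ locally uniformly as $\ve\downarrow0$. Let $s_0=2/\gamma\in(0,6)\setminus\{3\}$. For small $\ve$, the intermediate value theorem gives a solution $s$ of $\Psi(s)=\Psi(s_0)$ close to $6-s_0$. Both $s$ and $s_0$ give points of $\mathcal O$. With $g=2/s$, the sum $1/\gamma+1/g$ is close to $3$.

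\emph{Three matrices occur.} We have $\phi''(x)=x^{-2}-(2\sinh(x/2))^{-2}>0$. So $f(x)=x\phi''(x)/\phi'(x)$ is positive, with $f(x)\sim x/6$ at $0$ and $f(x)\to0$ at infinity. The curve
\[
x_2=-\tfrac32\log(2\e^{-x_1}-1),\qquad0<x_1<\log2,
\]
lies in $\mathcal O$. Along it, $f(x_2)-f(x_1)$ is positive near $x_1=0$ and negative near $x_1=\log2$. Fix a point of the curve with $f(x_1)=f(x_2)$. For $b>0$ take $\tau_i=bx_i$ and put $\Psi_b(\sigma)=\Psi(\sigma/b)$. Then
\[
b\,\Psi_b'(\sigma)=\phi'(\sigma x_1)\e^{-\phi(bx_1)}-\phi'(\sigma x_2)\e^{-\phi(bx_2)}.
\]
The function $b\mapsto\phi(bx_2)-\phi(bx_1)$ increases strictly from $0$ to $\infty$, and $\phi'(x_2)>\phi'(x_1)$. So there is $b_0>0$ with $\Psi_{b_0}'(1)=0$ and $\Psi_b'(1)<0$ for $b<b_0$. Since $f(x_1)=f(x_2)$, also $\Psi_{b_0}''(1)=0$. By Lemma \ref{L:zeros}(b), this zero of $\Psi_{b_0}'$ has multiplicity exactly two and there is no other positive zero. As $\Psi_{b_0}'(0)>0$, the function $\Psi_{b_0}$ is strictly increasing.

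Choose $\eta>0$ with $\sigma(x_1,x_2)\in\mathcal O$ for $|\sigma-1|\le\eta$. For $b$ slightly smaller than $b_0$,
\[
\Psi_b(1-\eta)<\Psi_b(1)<\Psi_b(1+\eta),\qquad\Psi_b'(1)<0 .
\]
So $\Psi_b(\sigma)=\Psi_b(1)$ has a solution in $(1-\eta,1)$ and another in $(1,1+\eta)$. For $\gamma=2b$ and $\Sigma=\Sigma(\gamma)$, Theorem \ref{T:three}(b) shows that $\mathcal T(\Sigma,R)$ has three elements. This completes the proof of Theorem \ref{T:main}(b).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bingham et~al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Dai and Mukherjea(2001)]{DM01}
M.~Dai and A.~Mukherjea. Identification of the parameters of a multivariate normal vector by the distribution of the minimum. \emph{J. Theoret. Probab.}, 14:267--298, 2001.

\bibitem[Das and Fasen-Hartmann(2024)]{DF24}
B.~Das and V.~Fasen-Hartmann. On heavy-tailed risks under Gaussian copula: the effects of marginal transformation. \emph{J. Multivariate Anal.}, 202, 2024. arXiv:2304.05004.

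\bibitem[Derumigny and Fermanian(2022)]{DeF22}
A.~Derumigny and J.-D. Fermanian. Identifiability and estimation of meta-elliptical copula generators. \emph{J. Multivariate Anal.}, 190, 2022. arXiv:2106.12367.

\bibitem[Hashorva(2007)]{H07}
E.~Hashorva. Asymptotic properties of type I elliptical random vectors. \emph{Extremes}, 10:175--206, 2007.

\bibitem[Hashorva(2010)]{H10}
E.~Hashorva. On the residual dependence index of elliptical distributions. \emph{Statist. Probab. Lett.}, 80:1070--1078, 2010. Numbering as in arXiv:0811.3552.

\bibitem[Hashorva and Pakes(2010)]{HP10}
E.~Hashorva and A.~G. Pakes. Tail asymptotics under beta random scaling. \emph{J. Math. Anal. Appl.}, 372:496--514, 2010.

\bibitem[Hua and Joe(2011)]{HJ11}
L.~Hua and H.~Joe. Tail order and intermediate tail dependence of multivariate copulas. \emph{J. Multivariate Anal.}, 102:1454--1471, 2011.

\bibitem[Huser et~al.(2017)]{HOT17}
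R.~Huser, T.~Opitz and E.~Thibaud. Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. \emph{Spatial Statistics}, 21:166--186, 2017.

\bibitem[Kl\"uppelberg et~al.(2007)]{KKP07}
C.~Kl\"uppelberg, G.~Kuhn and L.~Peng. Estimating the tail dependence function of an elliptical distribution. \emph{Bernoulli}, 13:229--251, 2007.

\bibitem[Ledford and Tawn(1996)]{LT96}
A.~W. Ledford and J.~A. Tawn. Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83:169--187, 1996.

\bibitem[Wang and Ling(2024)]{WL24}
K.~Wang and C.~Ling. Tail asymptotic of heavy-tail risks with elliptical copula. arXiv:2404.19196, 2024.

\bibitem[Watson(1944)]{Watson}
G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Second edition, Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
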